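# The Long-Run Value of Information Asymmetry in Security Games With Rarely Changing Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender that knows the current dynamics of a security game has an advantage over an attacker that must infer them, and every change of the dynamics renews this advantage. This paper determines what it is worth against the best possible attacker. The setting is a finite zero-sum stochastic game with observed actions and rewards, whose kernel switches among finitely many known regimes. The regimes are assumed to have a common support, a recurrent state and unique optimal policies, and to satisfy a no-tie condition. When every change occurs at a rate proportional to a small $\lambda$, there are exactly two cases. If some regime with a lower value can be passed off as another, the gain per stage has order $\sqrt\lambda$. Otherwise it is $(c+o(1))\lambda\log(1/\lambda)$, where $c$ is an explicit weighted sum of maximal ratios of reward to leaked information. The minimax Nash regret under $N$ arbitrary changes in $T$ stages obeys the same dichotomy: it has order $\sqrt{NT}$, or it is $(c^*+o(1))N\log(T/N)$. An explicit betting algorithm attains both constants. For factored kernels whose regimes differ at every state and action pair, the logarithmic law extends to private information on both sides.**

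***Index Terms*—Change detection, information asymmetry, jamming, Nash regret, security, stochastic game.**

## I. Introduction

A legitimate system (LS) often knows more about its environment than its attacker does. He, Dai and Ning [1] showed how such knowledge speeds up learning in a stochastic game (SG). In their experiments the resulting *hiding target defense gain* fades as the attacker catches up. They argued that it matters in practice because the environment keeps changing, so that learning never ends.

This leaves open how large the gain is in the long run, and how much of it survives against an attacker that knows it is at a disadvantage. Convergence rates cannot settle these questions. An LS that uses its knowledge reveals it through its actions. An attacker that reads those actions can be bluffed.

This paper answers both questions for rare changes among finitely many known regimes, under the recurrence and nondegeneracy assumptions (A1)–(A3) below. Its contributions are the following.

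1) The long-run gain at change rate $\lambda$ is either $\Theta(\sqrt\lambda)$ or $(c+o(1))\lambda\log(1/\lambda)$. A finite test decides which, and $c$ is explicit.
2) The same test classifies the minimax Nash regret under arbitrary changes, again with the exact constant in the logarithmic case.
3) In that case, asymptotically optimal play is identified. The attacker bets on the actions of the LS, so that an LS which provokes a false alarm has already paid for it. The LS responds to a change by tilting its *old* policy.
4) For factored kernels whose regimes differ at every state and action pair, the constant is also found when each player has its own secret and a third component is hidden from both. Two-sided asymmetry was proposed as future work in [1].

Section II gives the model, Section III the results and Section IV two applications. Section V discusses related works and Section VI concludes. The proofs are in the appendices.

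## II. Problem Formulation and Background

### A. Problem Formulation

The state set $\mathcal S$, the action sets $\mathcal A$ of the LS and $\mathcal O$ of the attacker, and the outcome set are finite. There are $K\ge2$ regimes. At stage $t$ the players simultaneously choose $a_t$ and $o_t$, and an outcome $z_t$ is drawn from $p_{k_t}(\cdot|s_t,a_t,o_t)$, where $k_t$ is the current regime. The outcome determines the next state $s_{t+1}$. The attacker pays the LS $r_t=r(s_t,a_t,o_t,z_t)$.

Both players know $r$ and $p_1,\dots,p_K$, and both observe all states, actions and outcomes. The public history before the actions of stage $t$ is $H_t$. Only the LS observes the regime, which play does not affect. In the terms of [1], $z_t$ may contain the post-decision state, and $k_t$ indexes the privately known dynamics. The criterion here is undiscounted reward. Two models of change are considered.

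*Random changes.* The regime is a stationary Markov chain that moves from $k$ to $l\neq k$ with probability $\lambda Q_{kl}$, where every $Q_{kl}>0$. Its stationary law is $\pi$. Let $V_T$ be the value of the total reward over $T$ stages, and $V_T^\circ$ the value when the attacker also observes the regime. The *gain* $G(\lambda)$ is any limit point of $(V_T-V_T^\circ)/T$ as $T\to\infty$. All estimates below hold for every limit point.

*Arbitrary changes.* Let $g_k$ be the average-reward value of regime $k$. The minimax Nash regret of the attacker is
$$\mathrm{Reg}(T,N)=\inf_{\text{attacker}}\ \sup_{(k_t),\ \text{LS}}\ \mathbb E\sum_{t=1}^T(r_t-g_{k_t}),$$
where $(k_t)$ ranges over sequences with at most $N\ge1$ changes.

### B. Play in a Known Regime

**(A1)** The support of $p_k(\cdot|s,a,o)$ does not depend on $k$. Some state $s^\circ$ is reached almost surely from every state under every pair of pure stationary policies.

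Write $p_kf(s,a,o)$ for the expectation of a function $f$ of the outcome or the next state. Functions of actions are extended linearly to vectors of weights. Under (A1) there are functions $h_k$ on $\mathcal S$ such that every matrix game
$$\Delta_k(s,a,o)=p_k(r+h_k)(s,a,o)-g_k-h_k(s)$$
has value zero (Lemma 1; compare [2]).

**(A2)** Each game $\Delta_k(s,\cdot,\cdot)$ has a unique pair of optimal mixed actions $x_k(s),y_k(s)$.

A convex piecewise linear function on a polytope grows at least linearly away from a unique minimizer. So, for some $\kappa>0$,
$$\max_a\Delta_k(s,a,y)\ge\kappa\|y-y_k(s)\|_1,\qquad \min_o\Delta_k(s,x,o)\le-\kappa\|x-x_k(s)\|_1. \tag{1}$$
By strict complementarity [3], $\Delta_k(s,x_k,o)$ is zero on the support of $y_k(s)$ and positive off it. We take $\kappa$ below these positive values.

Put $\Delta_t=\Delta_{k_t}(s_t,a_t,o_t)$. Telescoping $h_{k_t}$ between changes gives
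$$\mathbb E\sum_t(r_t-g_{k_t})=\mathbb E\sum_t\Delta_t+O(1+\mathbb E[\text{number of changes}]). \tag{2}$$
In particular $V_T^\circ=T\sum_k\pi_kg_k+O(1+\lambda T)$. We also use the identity
$$\Delta_l+p_l(h_k-h_l)-(h_k-h_l)=\Delta_k+g_k-g_l+(p_l-p_k)(r+h_k). \tag{3}$$

### C. Limitation of Fast Adaptation

The ideal of minimax learning is to play $x_{k_t}$ at every stage. If the policies $y_k$ have full support, this makes $\mathbb E\Delta_t=0$ against every attacker. By (2), even instantaneous adaptation then gains only $O(\lambda)$ per stage. A larger gain requires the LS to exploit the attacker's outdated policy.

## III. The Value of Information Asymmetry

### A. The Dichotomy

*Definition 1:* Regime $l\ne k$ *mimics* $k$ if $p_l=p_k$ at every triple $(s,a,o)$ with positive stationary probability under $(x_k,y_k)$. The change $k\to l$ is *concealable* if, in addition, $g_l<g_k$.

**(A3)** If $l$ mimics $k$, then $g_l\ne g_k$.

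This holds, for instance, whenever the values $g_k$ are distinct.

Call a stationary policy $x$ *$k$-admissible* if it uses only actions in the supports of $x_k$. Let $\mu$ be the stationary state law of $(x,y_k)$ in regime $l$, and let $d_{kl}(s,a,o)=\mathrm{KL}(p_l(\cdot|s,a,o)\,\|\,p_k(\cdot|s,a,o))$. Define
$$\Gamma_{kl}(x)=\sum_s\mu(s)\Delta_l(s,x,y_k),$$
$$D_{kl}(x)=\sum_s\mu(s)\big[d_{kl}(s,x,y_k)+\mathrm{KL}(x(s)\|x_k(s))\big].$$
The first quantity is the excess reward per stage while the attacker has not reacted. The second is the information leaked per stage by outcomes and actions together. The price of one nat is
$$c_{kl}=\sup\big\{\Gamma_{kl}(x)^+/D_{kl}(x):\ x\text{ is $k$-admissible},\ D_{kl}(x)>0\big\}, \tag{4}$$
with $\sup\emptyset=0$. Let $c^*$ be the largest mean of $c_{kl}$ along a directed cycle of at least two regimes.

**Theorem 1:** Assume (A1)–(A3), and let $\lambda\to0$.

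(a) If some change is concealable, then $G(\lambda)=\Theta(\sqrt\lambda)$.

(b) Otherwise all $c_{kl}$ are finite, and
$$G(\lambda)=\Big(\sum_{k\ne l}\pi_kQ_{kl}c_{kl}+o(1)\Big)\lambda\log\frac1\lambda .$$

**Theorem 2:** Assume (A1)–(A3), and let $T/N\to\infty$.

(a) If some change is concealable, then $\mathrm{Reg}(T,N)=\Theta(\sqrt{NT})$.

(b) Otherwise, if also $N\to\infty$, then $\mathrm{Reg}(T,N)=(c^*+o(1))\,N\log(T/N)$.

Both theorems follow from Lemma 2 and Propositions 1–3. All implied constants may depend on the game and on $Q$.

### B. The Attacker's Strategy

Suppose that no change is concealable. Number the regimes so that $g_1\le\dots\le g_K$, and fix numbers $\tilde c_{kl}>c_{kl}$. Lemma 2 provides positive *odds* $e_{kl}(s,a)$ and vectors $u_{kl}(s)\in\mathbb R_+^{\mathcal O}$ with
$$\Delta_k(s,a,u_{kl})\le1-e_{kl}(s,a)\quad\text{for all }s,a. \tag{5}$$
Thus, in regime $k$, adding $wu_{kl}$ to the attacker's mixed action is a bet of size $w$ that returns at least $we_{kl}(s,a)$.

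Algorithm 1 holds a hypothesis $k$ and two accounts $W_l,U_l$ for each $l\neq k$. Their total is $Z$. It abandons the hypothesis only when the total is large enough to pay for a mistake.

---

**Algorithm 1: Detection by betting.** The parameters are $\delta,\bar w,\alpha\in(0,1]$ and thresholds $B_k=M^{K+1-k}$.

Initialization: $k=1$, and all accounts equal 1.

1) In state $s$, put $w_l=\min(W_l,\bar w)$ and draw $o$ from
$$y=y_k(s)+\sum_{l\ne k}w_l\big(u_{kl}(s)-\|u_{kl}(s)\|_1\,y_k(s)\big).$$
2) Observe $a$ and $z$. With $\Lambda_l=p_l(z|s,a,o)/p_k(z|s,a,o)$, set
$$W_l\leftarrow W_l+w_l\big(e_{kl}(s,a)\Lambda_l-1\big),\qquad U_l\leftarrow U_l\Lambda_l .$$
3) Simultaneously replace every account $X$ by $(1-\alpha)X+(\alpha Z+\delta)/(2K-2)$.
4) If $Z\ge B_k$, move to the next hypothesis in cyclic order and reset all accounts to 1.

Repeat.

---

*Proposition 1:* Assume (A1)–(A3) and that no change is concealable. For every $\varepsilon>0$, Algorithm 1 with suitable parameters attains the upper bound of Theorem 1(b), or that of Theorem 2(b), with the constant increased by at most $\varepsilon$. One takes $\delta=\lambda$ or $\delta=N/T$, respectively. The other parameters do not depend on $\lambda$, $N$ or $T$.

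*Proof:* See Appendix B. ■

*Proposition 2:* Under (A1) alone, $G(\lambda)=O(\sqrt\lambda)$ and $\mathrm{Reg}(T,N)=O(\sqrt{NT})$.

*Proof:* See Appendix C. ■

### C. The Response of the LS

After a change $k\to l$, the LS plays a near-maximizer of (4) until almost $\log(1/\lambda)$ nats have leaked. At other times it punishes any noticeable departure of the attacker from the optimal policy. If the change is concealable, it instead keeps playing $x_k$ for about $\lambda^{-1/2}$ stages.

*Proposition 3:* Under (A1)–(A3), the lower bounds of Theorems 1 and 2 hold.

*Proof:* See Appendix D. ■

### D. Asymmetry on Both Sides

Now let $k=(i,j,m)$, where the coordinates are independent chains of the kind described in Section II.A. The LS observes $i_t$, the attacker observes $j_t$, and neither observes $m_t$. The benchmark $V_T^\circ$ is the value when both observe all three.

Assume that $p_k(z|s,a,o)$ is a product of three factors, which depend on the regime only through $i$, $j$ and $m$, respectively. A chain of post-decision states has this form. For $k,l$ differing in exactly one coordinate, let $Q_{kl}$ be the rate of that coordinate's change, and put
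$$\chi_{kl}=\begin{cases}c_{kl}&\text{if $i$ changes},\\ -\bar c_{kl}&\text{if $j$ changes},\\ \Gamma_{kl}(x_k)/D_{kl}(x_k)&\text{if $m$ changes}.\end{cases}$$
Here $\bar c_{kl}$ is (4) with the players exchanged and the reward negated.

**Theorem 3:** In this model assume (A1), (A2), and that $p_k(\cdot|s,a,o)\ne p_l(\cdot|s,a,o)$ for all $k\ne l$ and all $(s,a,o)$. Then, summing over pairs that differ in one coordinate,
$$G(\lambda)=\Big(\sum\pi_kQ_{kl}\chi_{kl}+o(1)\Big)\lambda\log\frac1\lambda.$$

*Proof:* See Appendix E. ■

## IV. Applications in Security Games

With a single state, the Gibbs variational formula shows that a positive finite $c_{kl}$ is the root $c$ of
$$\sum_ax_k(a)\exp\big(\Delta_l(a,y_k)/c-d_{kl}(a,y_k)\big)=1, \tag{6}$$
provided that $l$ does not mimic $k$.

### A. Anti-Jamming With Changing Channels

The LS transmits on one of two channels and the attacker jams one. A jammed packet is lost. The reward is the publicly observed success bit. Unjammed packets succeed with probabilities $(2/3,1/3)$ in regime 1 and $(1/3,2/3)$ in regime 2.

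Here $g_1=g_2=2/9$, $x_1=(1/3,2/3)$ and $y_1=(2/3,1/3)$. Neither regime mimics the other. Moreover,
$$\Delta_2(\cdot,y_1)=(-1/9,\,2/9),\qquad d_{12}(\cdot,y_1)=(1/9,\,2/9)\log2.$$
Equation (6) gives $c_{12}=c_{21}\approx0.93$.

After the change $1\to2$, the new minimax policy uses channel 1 with probability $2/3$ and gains nothing. The maximizer of (4) moves the other way, from $1/3$ down to about $0.27$. If only the information in outcomes were counted in (4), the constant would be $1/\log2\approx1.44$. The difference measures what the attacker saves by reading the actions of the LS.

### B. A Concealed Vulnerability

Now let unjammed packets succeed with probability $1/2$ on both channels in both regimes. Give the attacker a third action, an attack on the receiver. Under it, the success probabilities are $(1/3,1/3)$ in regime 1 and $(1/8,1/4)$ in regime 2.

Then $g_1=1/4$ with $y_1=(1/2,1/2,0)$, and $g_2=1/5$ with $y_2=(0,1/5,4/5)$. All optimal policies are unique. The change $1\to2$ is concealable, so $G(\lambda)=\Theta(\sqrt\lambda)$. The larger of the two orders thus comes from hiding a weakness that the attacker must pay to look for.

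## V. Related Works

Games with a privately observed Markov state extend the model of Aumann and Maschler [4]. Their limit value exists [5], [6], but it is hard to compute even in small examples [7]. Limits with frequent actions are studied in [8], [9], and the effect of persistence in [10]. In those models the uninformed player learns from actions alone. Here it also learns from outcomes that both players control.

For a fixed unknown matrix game, Maiti, Jamieson and Ratliff [11] showed that using the opponent's actions permits polylogarithmic Nash regret. Zhang [12] extended their bandit result to all matrix games; see also [13]. Regret bounds for Bayesian learning in SGs and for time-varying games appear in [14] and [15]. These works allow a continuum of models, which this paper does not. To my knowledge, neither an exact constant nor a classification of rates was known for changing games against an informed opponent.

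The delay $\log(1/\lambda)/\mathrm{KL}$ is classical in change detection [16], [17], and the order $\lambda\log(1/\lambda)$ is known in filtering [18]. The change of measure in Appendix D adapts Lai's argument [17]. Square-root costs of probing are known for switching bandits [19]. Bai, Pasqualetti and Gupta [20] trade the damage done by an attack against a KL measure of its stealth. In the present paper no detection criterion is imposed: the KL price follows from the rewards, and the opponent may also manipulate the data before the change.

Algorithm 1 borrows proportional betting [21], wealth processes of Shiryaev–Roberts type [22], weight sharing [23], and the idea of staying almost free of regret against one default policy [24]. Equation (7) is a KL-control equation in the sense of [25]. The belief potentials of Appendices C and E follow the information-theoretic arguments of [26], [27].

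## VI. Conclusions and Future Works

Under (A1)–(A3), private knowledge of a rarely changing regime is worth $\Theta(\sqrt\lambda)$ per stage if a loss of value can be concealed. Otherwise it is worth $\log(1/\lambda)$ nats per change, to first order, at the price (4).

The constant in the square-root case is not determined here. Games with several optimal policies, a continuum of regimes, and falsified observations are also left open.

## Appendix A: Two Auxiliary Lemmas

Under (A1), whatever the actions and regimes, $s^\circ$ is visited within the next $|\mathcal S|$ stages with probability at least some $p_0>0$. To see this, start from $\{s^\circ\}$ and repeatedly add the states from which every action pair enters the current set with positive probability. If this process stopped short of $\mathcal S$, a pure stationary pair would avoid $s^\circ$ forever. Hence every stationary pair has a unique stationary law, which is continuous in the pair.

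*Lemma 1:* Let $(\mathcal Tf)(s)=\phi_s(p_lf(s,\cdot,\cdot))$, where each $\phi_s$ is monotone and commutes with the addition of constants. Then $\mathcal Tf=f+g$ for some function $f$ and some constant $g$.

*Proof:* The $|\mathcal S|$-th iterate of $f\mapsto\mathcal T(f\mathbf 1_{s\ne s^\circ})-g$ contracts the maximum norm by the factor $1-p_0$. Its fixed point $f_g$ is continuous in $g$, and $f_{g+b}\le f_g-b$ for $b\ge0$. Choose $g$ with $f_g(s^\circ)=0$. ■

*Lemma 2:* Assume (A1)–(A3) and that $k\to l$ is not concealable. Then $c_{kl}<\infty$. For each $\tilde c>c_{kl}$ there are $\gamma>0$, a function $f$, positive odds $e$ with $\sum_ax_k(a|s)e(s,a)=1$, and vectors $u\geq0$ satisfying (5), such that for all $s,a$,
$$\Delta_l(s,a,y_k)+p_lf(s,a,y_k)-f(s)-\tilde c\,\big[d_{kl}(s,a,y_k)+\log e(s,a)\big]=-\gamma. \tag{7}$$

*Proof:* If $D_{kl}(x)=0$, then $x=x_k$ on the recurrent class and $l$ mimics $k$. In that case $\Gamma_{kl}(x)=g_k-g_l<0$, by (3) and (A3). Both $\Gamma_{kl}$ and $D_{kl}$ are continuous on the compact set of admissible policies. So $D_{kl}$ is bounded away from zero where $\Gamma_{kl}\ge0$. It follows that $c_{kl}<\infty$, and that $\Gamma_{kl}-\tilde cD_{kl}<0$ everywhere.

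By Lemma 1, there are $f$ and $\gamma$ with
$$f(s)-\gamma=\tilde c\log\sum_ax_k(a|s)\exp\frac{(\Delta_l-\tilde cd_{kl}+p_lf)(s,a,y_k)}{\tilde c}.$$
Define $e$ by (7), for all actions. Then $x=x_ke$ is an admissible policy. Averaging (7) under its stationary law gives $-\gamma=\Gamma_{kl}(x)-\tilde cD_{kl}(x)<0$.

By Farkas' lemma, (5) has a solution $u\ge0$ if every $\xi\ge0$ with $\Delta_k(s,\xi,\cdot)\ge0$ satisfies $\sum_a\xi(a)(1-e(s,a))\ge0$. By (A2), such a $\xi$ is a multiple of $x_k(s)$, so the sum is zero. ■

## Appendix B: Proof of Proposition 1

Let $\omega$ consist of the hypothesis $k$, the state and the accounts at the start of a stage. Let $\omega'$ be its successor, and put $\tilde c_{kk}=0$.

*Lemma 3:* One can choose $\bar w,M,\alpha$ and $\gamma_1>0$, independently of $\delta$, and a function $\Psi\ge0$ with the following properties. In every regime $l$ and for every action $a$,
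$$\mathbb E\big[\Delta_l(s,a,o)+\Psi(l,\omega')-\Psi(l,\omega)\big]\le\delta-\gamma_1\mathbf 1_{l\ne k}. \tag{8}$$
Moreover, uniformly in $\delta$ and in reachable $\omega$,
$$\Psi(l,\omega)=\tilde c_{kl}\log(1/Z)+O(1). \tag{9}$$

*Proof:* Let $\gamma$ be the least of the constants from Lemma 2, and $f_{kl}$ the corresponding functions. Choose $\bar w$ so small that $y$ is a probability vector, and that replacing $y_k$ by $y$ changes the left side of (7) by at most $\gamma/4$.

Until the last paragraph of this proof, $C$ denotes constants independent of $M,\alpha,\delta$. We take $M>2K$ and $\alpha\le1/2$. Each stage starts with $Z<B_k$, so $Z\le CB_k$ throughout it. The *drift* of a function means $\mathbb E\Delta_l$ plus its expected increment over steps 1–3.

*Correct hypothesis.* If $l=k$, every likelihood ratio has mean one. By (5) and $\Delta_k(s,a,y_k)\le0$,
$$\Delta_k(s,a,y)+\sum_mw_m\big(e_{km}(s,a)-1\big)\le0. \tag{10}$$
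Step 3 adds $\delta$ to $Z$. So $Z$ has drift at most $\delta$.

*Wrong hypothesis.* Let $\varphi(v)=\log v$ for $v\le1$ and $\varphi(v)=v-1$ for $v\ge1$. Since $\varphi\ge\log$ and $\varphi'\ge1$,
$$\varphi\big(v+\min(v,1)(\xi-1)\big)\ge\varphi(v)+\log\xi\qquad(v,\xi>0).$$
Also $\varphi((1-\alpha)v)\ge\varphi(v)-2\alpha(1+v)$. By (7), the function
$$\Phi^W=f_{kl}(s)-\tilde c_{kl}\,\varphi(W_l/\bar w)+CB_k$$
has drift at most $-3\gamma/4+C\alpha B_1$.

If $l>k$, so that $g_l\ge g_k$, we also use
$$\Phi^U=(h_k-h_l)(s)+\sum_mW_m-c_0\log U_l+C\log B_k .$$
The terms $(p_l-p_k)(r+h_k)$ and $p_l\Lambda_m-1$ vanish at triples where $p_l=p_k$. As there are finitely many triples, they are bounded in absolute value by $Cd_{kl}$. Take $c_0\ge\tilde c_{kl}$ large enough to absorb them. Then (3) and (10) show that $\Phi^U$ has drift at most $\delta+C\alpha B_1$.

The additive constants are chosen to keep $\Phi^W$ and $\Phi^U$ nonnegative up to step 4. Put
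$$\Phi_{kl}=\begin{cases}\Phi^W,&l<k,\\ \min\{\Phi^W,\ (1-B_1^{-1})\Phi^U+B_1^{-1}\Phi^W\},&l>k.\end{cases}$$
The drift of a minimum is at most the larger of the two drifts. Once $M$ is fixed, a small $\alpha$ therefore makes the drift of $\Phi_{kl}$ at most $\delta-\gamma_1$, with $\gamma_1=\gamma/(2B_1)$. When all accounts equal 1, we have $\Phi_{kl}\le b_{kl}$, where $b_{kl}=CB_k$ for $l<k$ and $b_{kl}=C\log B_1$ for $l>k$.

*Resets.* Put $\Psi=Z$ if $l=k$. Otherwise put
$$\Psi=\Phi_{kl}+2K+\sum_jb_{jl},$$
where $j$ runs over the regimes strictly between $k$ and $l$ in cyclic order. By construction, step 4 does not increase $\Psi$ when $k\ne l$. When $k=l$, it replaces a value of at least $B_l$ by one of at most
$$2K+\sum_{j\ne l}b_{jl}\le2K+CKB_l/M+CK^2\log M.$$
This is at most $B_l$ for large $M$, which proves (8).

Finally, at the start of a stage $\delta\le Z\le B_1$, and every account lies between $\alpha Z/(2K)$ and $Z$. Together with $c_0\ge\tilde c_{kl}$, this gives (9). ■

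Write $L=\log(1/\delta)$. Summing (8) leaves only the jumps of $\Psi$ at regime changes to be bounded.

*Random changes.* Take $\delta=\lambda$, and let $J$ be the expected number of stages with a wrong hypothesis. By (9), a change $l\to m$ raises $\Psi$ by at most $\tilde c_{lm}L+C$ if the hypothesis is $l$, and by at most $CL$ otherwise. Given the current regime, changes are independent of play. Hence the expected number of changes of the second kind is at most $C\lambda(J+\lambda T+1)$, and
$$\mathbb E\sum_t\Delta_t\le\lambda LT\sum_{k\neq l}\pi_kQ_{kl}\tilde c_{kl}+(C\lambda L-\gamma_1)J+O(\lambda T+L).$$
The term in $J$ is nonpositive for small $\lambda$. Choose $\tilde c_{kl}$ close to $c_{kl}$ and apply (2).

*Arbitrary changes.* Take $\delta=N/T$. The edge weights $c_{kl}-c^*$ have no positive cycle. Let $q_k$ be the greatest weight of a path starting at $k$, the empty path included. Then $c_{kl}\le c^*+q_k-q_l$, and in particular $q_l-q_k\le c^*$.

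Put $c'=c^*+\varepsilon$ and $\tilde c_{kl}=c'+q_k-q_l$ for $k\neq l$. With $\zeta=\log^+(1/Z)/L\in[0,1]$, equation (9) gives
$$\Psi(l,\omega)+q_lL=L\big[(1-\zeta)q_l+\zeta(q_k+c'\mathbf 1_{l\ne k})\big]+O(1).$$
Any change of $l$ raises this by at most $c'L+C$. Therefore
$$\mathbb E\sum_t\Delta_t\le\delta T+N(c'L+C)+CL,$$
and (2) completes the proof. ■

## Appendix C: Proof of Proposition 2

Let $y_k$ be any optimal policies. By the minimax theorem for finite games, it suffices to respond to a known law of regime sequences and a known strategy of the LS. Let the expected number of changes be at most $N\geq1$; for random changes take $N=C\lambda T$. Put $\eta=\sqrt{N/T}$. We may assume $\eta\le1/(2K)$, since otherwise the bound is trivial.

Let $b_t$ and $b_t^+$ be the laws of $k_t$ given $H_t$ and $H_{t+1}$. For each $l$,
$$\sum_t\mathbb E|b_{t+1}(l)-b_t^+(l)|\le N. \tag{11}$$
Regime $l$ becomes *active* when $b_t(l)\ge2\eta$, and remains so until $b_t(l)<\eta$. Some regime is always active. The attacker plays $y_j$, where $j$ is the active regime of least value, with ties broken by index.

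*Information.* Given $H_t$, let $\bar P$ be the law of $(a_t,o_t,z_t)$, and $P_l$ its law given also $k_t=l$. Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. With $\Xi=P_l/\bar P$ and $\beta=b_t(l)/(b_t(l)+\eta)$,
$$X:=\frac{b_t^+(l)+\eta}{b_t(l)+\eta}=1+\beta(\Xi-1).$$
We have $\mathbb EX=1$ and $\sqrt X+1\le2(\sqrt\Xi+1)$. Hence
$$\min\{-\mathbb E\log X,\ \mathbb EX\log X\}\ge\mathbb E(\sqrt X-1)^2\ge\tfrac{\beta^2}4\mathsf H^2(P_l,\bar P). \tag{12}$$
The function $\log(b+\eta)$ is $\eta^{-1}$-Lipschitz, and $\beta\ge1/2$ for active regimes. Telescoping with (11) and (12) gives
$$\sum_t\mathbb E\sum_{l\text{ active}}\mathsf H^2(P_l,\bar P)\le CN/\eta. \tag{13}$$

Wherever $p_j\ne p_l$, the affinity $\sum_z\sqrt{p_jp_l}$ is at most a fixed $\theta<1$. Apply $v+v'-2\theta\sqrt{vv'}\ge(1-\theta)v$ to the probabilities $v,v'$ of each action pair under $P_l$ and $P_j$. This gives
$$\mathsf H^2(P_j,P_l)\ge(1-\theta)\,P_l\big(p_j\ne p_l\text{ at }(s_t,a_t,o_t)\big). \tag{14}$$

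*Switches.* Sum the increments of $\min(b_t(l),2\eta)$ over the stages at which $l$ is inactive. By concavity and (11), the expected sum is at most $N$. Each inactive spell other than the first and last contributes at least $\eta$, and those two contribute at least $-2\eta$ each. Thus $j$ changes at most $CN/\eta$ times in expectation.

*Reward.* Since $\Delta_j(s,a,y_j)\le0$,
$$\mathbb E\big[r_t-g_{k_t}+h_j(s_{t+1})-h_j(s_t)\,\big|\,H_t\big]\le\sum_lb_t(l)\big[g_j-g_l+CP_l(p_j\ne p_l)\big].$$
Inactive regimes contribute $O(\eta)$. Active ones have $g_l\ge g_j$, and their contribution is bounded by (14), the triangle inequality for $\mathsf H$, and (13). The terms in $h_j$ telescope between switches. The total is $O(\eta T+N/\eta)=O(\sqrt{NT})$. ■

## Appendix D: Proof of Proposition 3

Fix a behavior strategy of the attacker, and let $y^t$ be its mixed action at stage $t$. Put $L=\log(1/\lambda)$. To treat both theorems together, allow some rates $Q_{kl}$ to vanish, and allow the regime chain to be *frozen* after its $N$-th change. Any random regime sequence with at most $N$ changes gives a lower bound on $\mathrm{Reg}(T,N)$. The windows defined below are opened only if they fit before stage $T$.

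### A. The Logarithmic Bound

Fix $\varepsilon\in(0,1/4)$ and put $\eta=L^{-2}$. For each pair with $c_{kl}>0$, choose an admissible $x^{kl}$ with $D_{kl}>0$ and $\Gamma_{kl}/D_{kl}\ge(1-\varepsilon)c_{kl}$. Put $n_{kl}=\lfloor(1-2\varepsilon)L/D_{kl}(x^{kl})\rfloor$.

If such a change $k\to l$ follows a stage outside all windows, the LS opens a *window* of $n_{kl}$ stages and plays $x^{kl}$ in it. A stage outside the windows is *far* if $\|y^t-y_{k_t}(s_t)\|_1>\eta$. At a far stage the LS plays a best reply, which earns $\mathbb E\Delta_t\ge\kappa\eta$ by (1). At the remaining stages it plays $x_{k_t}$, which earns at least zero. Let $F$ be the expected number of far stages.

Let $A_t^k$ be the event that stage $t-1$ is in regime $k$, lies outside the windows, and the chain is not frozen. Condition on a past in $A_t^k$. Consider three laws for the next $n=n_{kl}$ stages:

- $P^0$, the law given that no change occurs;
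- $P^1$, the law given a change to $l$ at $t$ and no further change;
- $P^*$, the law of stationary play of $(x^{kl},y_k)$ in regime $l$.

Let $E$ be the event that $\|y^v-y_k(s_v)\|_1>\eta$ at one of these stages $v$. The laws $P^1$ and $P^*$ can be coupled to agree until the first such stage, except with probability $n\eta=o(1)$. Until that stage, $\log(dP^1/dP^0)$ is the running sum of
$$\log\frac{x^{kl}(a_v|s_v)\,p_l(z_v|s_v,a_v,o_v)}{x_k(a_v|s_v)\,p_k(z_v|s_v,a_v,o_v)} .$$
Under $P^*$ these terms have long-run mean $D_{kl}(x^{kl})$. By the ergodic theorem, all $n$ partial sums are below $(1-\varepsilon)L$ with probability $1-o(1)$. Thus, uniformly in the past,
$$P^1(E)\le\lambda^{-(1-\varepsilon)}P^0(E)+o(1).$$

Under $P^*$ the expected sum of $\Delta_l$ is $n\Gamma_{kl}(x^{kl})+O(1)$. A further change within the window has probability $O(\lambda L)$. So the window earns at least
$$\big((1-3\varepsilon)c_{kl}-o(1)\big)L-CL\lambda^{-(1-\varepsilon)}P^0(E). \tag{15}$$

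The next $n$ stages contain no change with probability at least $1/2$, and in that case $E$ implies a far stage. Each far stage is counted for at most $n$ values of $t$. Hence
$$\sum_t\mathbb E\big[\mathbf 1_{A_t^k}P^0(E)\big]\le2nF. \tag{16}$$
Given $A_t^k$, the window opens with probability $\lambda Q_{kl}$. Summing (15), we obtain
$$\mathbb E\sum_t\Delta_t\ge(\kappa\eta-CL^2\lambda^\varepsilon)F+\lambda L\sum_{k\ne l}Q_{kl}\big((1-3\varepsilon)c_{kl}-o(1)\big)\sum_{t\le T-CL}P(A_t^k).$$
The coefficient of $F$ is positive for small $\lambda$.

For Theorem 1(b), the last sum is $(\pi_k-o(1))T$. For Theorem 2(b), let the chain move around a cycle attaining $c^*$, with unit rates and $\lambda=(1-\varepsilon)N/T$. Its stationary law is uniform on the cycle. It freezes with probability $o(1)$ as $N\to\infty$, so the same estimate holds. Apply (2) and let $\varepsilon\to0$.

### B. The Square-Root Bound

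Let $k\to l$ be concealable, and put $n=\lfloor\varepsilon\lambda^{-1/2}\rfloor$. Call an attacker action outside the support of $y_k(s_t)$ a *probe*. The LS plays $x_{k_t}$, with one exception. If the change $k\to l$ occurs at a stage with $s_t=s^\circ$, it keeps playing $x_k$ until $n$ stages have passed, a probe has occurred, or the regime has changed again.

Let $F$ now be the expected number of probes in regime $k$. Play outside the windows earns at least $\kappa F$.

Before a probe, play in a window stays in the recurrent class of $(x_k,y_k)$ and uses only triples where $p_l=p_k$. By (3), each such stage earns $g_k-g_l$, up to a telescoping term. The event $E$ of a probe within $n$ stages also has the same probability under $P^1$ as under $P^0$. So the window earns at least
$$\tfrac n2(g_k-g_l)\big(1-P^0(E)\big)-C .$$
Let $A_t$ be the event that $k_{t-1}=k$, $s_t=s^\circ$ and the chain is not frozen. Inequality (16) holds for these events. Hence
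$$\mathbb E\sum_t\Delta_t\ge(\kappa-C\lambda n^2)F+\lambda Q_{kl}\big(\tfrac n2(g_k-g_l)-C\big)\sum_{t\le T-n}P(A_t).$$
Fix $\varepsilon$ so small that the coefficient of $F$ is nonnegative.

Suppose that the probability of being unfrozen in regime $k$ is bounded below at all stages. The recurrence of $s^\circ$ then makes the last sum $\Omega(T)$, and the total is $\Omega(\sqrt\lambda\,T)$. This applies directly to Theorem 1(a). For Theorem 2(a), alternate between $k$ and $l$ at rate $\lambda=N/(4T)$. By Markov's inequality, the required probability is at least $1/2-1/4$. In both cases the error in (2) is of smaller order. ■

## Appendix E: Proof of Theorem 3

Exchanging the players negates the claimed constant. By the minimax theorem, it therefore suffices to prove the upper bound against a known strategy of the LS. Let $T\ge1/\lambda$, $L=\log(1/\lambda)$, $\eta=L^{-2}$ and $\eta_1=L^{-3}$, and fix a small $\varepsilon>0$.

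*Step 1: Beliefs.* By the product form of the kernel, the histories of $i$, $j$ and $m$ are conditionally independent given $H_t$. Let $b_t$ be the conditional law of $(i_t,m_t)$, and $\bar x_t$ that of $a_t$. Both are determined by $H_t$ and the strategy of the LS.

Appending $j_t$, we regard $b_t$ as the attacker's belief about $k_t$. Define $b_t^+$, $P_l$ and $\bar P$ as in Appendix C, conditionally on the attacker's information. Let $\hat k_t$ maximize $b_t$, with a fixed rule for ties, and put $\rho_t=1-b_t(\hat k_t)$.

Write $\psi(b)=-b\log b$. For $0<\tau\le1/4$,
$$\sum_t\mathbb E\big[\rho_t\mathbf 1_{\rho_t>\tau}\big]\le C\lambda T\log(1/\tau). \tag{17}$$
To prove this, consider the sum of $\psi(b+\tau)$ over the coordinates of the belief about $(i,m)$. Passing from $b_t^+$ to $b_{t+1}$ raises it by at most $C\lambda\log(1/\tau)$. Passing from $b_t$ to $b_t^+$ never raises its expectation. If $\rho_t>\tau$, the two largest coordinates are at least $\rho_t/K$. By (14), their laws $P_l$ are separated in $\mathsf H$. Inequality (12), with $\tau$ in place of $\eta$, then gives an expected decrease of at least $\rho_t/C$. Telescoping proves (17).

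Taking $\tau=\lambda$ gives $\sum_t\mathbb E\rho_t=O(\lambda LT)$. Telescoping $\|b\|_2^2$ gives $\sum_t\mathbb E\|b_t^+-b_t\|_2^2=O(\lambda T)$. A change of $\hat k_t$ requires a change of $j$, an adjacent stage with $\rho>1/4$, or a jump of the belief by at least $1/2$. So $\hat k_t$ changes $O(\lambda T)$ times in expectation.

*Step 2: The response.* After changes of $j$, the attacker opens windows as in Appendix D.A, with the players exchanged. It uses the current estimate of $(i,m)$ to determine $k$ and $l$. A stage outside the windows is

- *uncertain* if $\rho_t>\eta_1$;
- *far* if it is not uncertain and $\|\bar x_t-x_{\hat k_t}(s_t)\|_1>\eta$;
- *quiet* otherwise.

At far stages the attacker plays a best reply to $\bar x_t$ in $\Delta_{\hat k_t}$. At uncertain and quiet stages it plays $y_{\hat k_t}$.

Let $F$ be the expected number of far stages. By (1), they contribute at most $-\kappa\eta F/2$ to $\mathbb E\sum_t\Delta_t$ for small $\lambda$. An uncertain stage contributes at most $C\rho_t$. By (17), these stages contribute $O(\lambda T\log L)$ in total, and their expected number is $O(\lambda TL^3\log L)$.

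*Step 3: Windows.* Let $E$ be the event that, at some stage $v$ of the window, $\rho_v>\eta_1$, or the estimate of $(i,m)$ has changed, or $\|\bar x_v-x_k(s_v)\|_1>\eta$. Let $P^0$ and $P^1$ condition only on the path of $j$.

Before $E$ occurs, each stage under $P^1$ is within $O(\eta)$ in total variation of stationary play in regime $l$. In $dP^1/dP^0$, all factors involving $i$, $m$ and the strategy of the LS cancel. So (15) holds with the players exchanged. In (16), $F$ is replaced by $F+O(\lambda TL^3\log L)$. The windows therefore contribute at most
$$-\lambda LT\Big((1-3\varepsilon)\sum_{j\text{ changes}}\pi_kQ_{kl}\bar c_{kl}-o(1)\Big)+o(\eta)F .$$

*Step 4: Quiet stages.* Let $\mathcal N(k)$ consist of the regimes that differ from $k$ only in $i$ or only in $m$. For $l\in\mathcal N(k)$ put $\tilde c_{kl}=\chi_{kl}+\varepsilon$. We claim that there is a function $f_{kl}$ such that, at quiet stages with $\hat k_t=k$ and for small $\lambda$,
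$$\mathbb E_{P_l}\big[\Delta_l+f_{kl}(s_{t+1})-f_{kl}(s_t)\big]\le\tilde c_{kl}\,\mathrm{KL}(P_l\|\bar P). \tag{18}$$

If $i$ differs, use Lemma 2. The left side equals $-\gamma+\tilde c_{kl}\mathbb E_{P_l}\log(e\Lambda_l)$. By the Gibbs inequality,
$$\mathbb E_{P_l}\log(e\Lambda_l)\le\mathrm{KL}(P_l\|\bar P)+\log\mathbb E_{\bar P}[e\Lambda_l].$$
The last term is $O(\eta)$, which proves (18).

If $m$ differs, use Lemma 1 to solve (7) averaged over $a\sim x_k(s)$, with $e=1$. This gives $\gamma=\varepsilon D_{kl}(x_k)>0$. The actions have the same law under $P_l$ and $P_k$, and that law is within $O(\eta)$ of $x_k\otimes y_k$. So the left side of (18) is $-\gamma+\tilde c_{kl}\mathbb E_{P_l}\log\Lambda_l+O(\eta)$. Moreover, $P_l\le CP_k$ and $\mathrm{KL}(P_k\|\bar P)\le-\log b_t(k)=o(1)$. Hence $\mathbb E_{P_l}|\log(P_k/\bar P)|=o(1)$, and $\mathbb E_{P_l}\log\Lambda_l=\mathrm{KL}(P_l\|\bar P)+o(1)$. This proves (18) for either sign of $\tilde c_{kl}$.

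Define
$$\Theta_k(s,b)=\sum_{l\in\mathcal N(k)}\big[\tilde c_{kl}\psi(b(l))+b(l)f_{kl}(s)\big].$$
Bayes' rule gives $\mathbb E\psi(b_t^+(l))-\psi(b_t(l))=-b_t(l)\,\mathrm{KL}(P_l\|\bar P)$. Regimes that differ from $k$ in both $i$ and $m$ have total belief at most $\rho_t^2$. Since $\Delta_k(s,a,y_k)\le0$, inequality (18) yields, at a quiet stage,
$$\mathbb E\big[\Delta_t+\Theta_k(s_{t+1},b_t^+)-\Theta_k(s_t,b_t)\big]\le C\eta_1\rho_t. \tag{19}$$
The right sides sum to $o(\lambda T)$.

Next pass from $b_t^+$ to $b_{t+1}$, keeping the label $j$ fixed. Suppose that $1-b_t^+(k)\le\lambda L^2$. Then $b(l)$ grows by $v=(Q_{kl}+o(1))\lambda$. The increment of $\psi$ lies between $v\psi'(b_t^+(l)+v)$ and $\psi(v)$, and both equal $(Q_{kl}+o(1))\lambda L$. By Step 1 and Markov's inequality, the supposition fails at $O(T/L)$ stages in expectation. At those stages the increment is $O(\lambda L)$.

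Now sum (19) over maximal runs of quiet stages with constant $\hat k_t$. At the start of a run, $|\Theta_k|\le C\eta_1\log L$. Just after it, $|\Theta_k|\le C$ if $\hat k_t$ has changed, and $|\Theta_k|\le C\max(\rho_t,\eta_1)\log L$ otherwise. By Steps 1 and 2, these boundary terms total $O(\lambda T\log^2L)+o(\eta)F$.

The expected number of quiet stages with $\hat k_t=k$ is $(\pi_k+o(1))T+O(F)$. So the quiet stages contribute at most
$$\lambda LT\Big(\sum_k\sum_{l\in\mathcal N(k)}\pi_kQ_{kl}(\chi_{kl}+\varepsilon)+o(1)\Big)+o(\eta)F .$$
Add the contributions of Steps 2–4. The term $-\kappa\eta F/2$ absorbs all other terms in $F$. Apply (2) and let $\varepsilon\to0$. ■

## References

[1] X. He, H. Dai, and P. Ning, "Faster learning and adaptation in security games by exploiting information asymmetry," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] A. J. Hoffman and R. M. Karp, "On nonterminating stochastic games," *Manage. Sci.*, vol. 12, 1966.

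[3] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956.

[4] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[5] J. Renault, "The value of Markov chain games with lack of information on one side," *Math. Oper. Res.*, vol. 31, 2006.

[6] F. Gensbittel and J. Renault, "The value of Markov chain games with incomplete information on both sides," *Math. Oper. Res.*, vol. 40, 2015.

[7] J. Hörner, D. Rosenberg, E. Solan, and N. Vieille, "On a Markov game with one-sided information," *Oper. Res.*, vol. 58, 2010.

[8] P. Cardaliaguet, C. Rainer, D. Rosenberg, and N. Vieille, "Markov games with frequent actions and incomplete information," arXiv:1307.3365.

[9] G. Ashkenazi-Golan, C. Rainer, and E. Solan, "Solving two-state Markov games with incomplete information on one side," arXiv:1903.07439.

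[10] M. Pęski and J. Toikka, "Value of persistent information," *Econometrica*, vol. 85, 2017.

[11] A. Maiti, K. Jamieson, and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[12] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812.

[13] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu, "Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret," arXiv:2602.06348.

[14] C.-W. Yueh, A. Zhao, A. Nayyar, and R. Jain, "Bayesian learning in episodic zero-sum games," arXiv:2603.20604.

[15] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou, "No-regret learning in time-varying zero-sum games," in *Proc. ICML*, 2022.

[16] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

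[17] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[18] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

[19] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[20] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[21] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, 1956.

[22] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[23] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

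[24] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Mach. Learn.*, vol. 72, 2008.

[25] E. Todorov, "Linearly-solvable Markov decision problems," in *Proc. NIPS*, 2006.

[26] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[27] O. Gossner, "Simple bounds on the value of a reputation," *Econometrica*, vol. 79, 2011.
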